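# A Short Analysis of Federated Contextual Cascading Bandits with Asynchronous Communication and Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit FedC³UCB-H, the algorithm of Yang et al. (2024) in which asynchronous agents recommend ranked lists to users from unknown clusters, and give a short proof of its regret and communication theorem. The proof rests on two deterministic facts about the determinant trigger. First, one potential bound over uploaded batches controls both regret and communication. Second, an agent whose data keep growing cannot stay silent for long, so the trigger alone identifies the clusters. As in the original analysis, the theorem concerns sufficiently long horizons. We also give explicit bounds for every horizon and show that the restriction on the horizon cannot be dropped.

## 1 Introduction

A recommender usually shows a ranked list, which the user reads until she finds an item she likes. This is the *cascade model* (Craswell et al. 2008), and learning it online is the *cascading bandit* problem (Kveton et al. 2015). Linear features let the learner handle many items, and clustering lets similar users share data.

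Yang et al. (2024) study this problem when each user has her own agent and agents contact a server independently. They show that FedC³UCB-H has regret $\tilde O(d\sqrt{JKT})$ with polylogarithmic communication. Their proof combines the asynchronous analysis of He et al. (2022), the clustering analysis of Li and Zhang (2018), and an analysis of random auxiliary communications. Table 1 shows what we use instead. Our only external tools are the Azuma–Hoeffding inequality and the standard self-normalized martingale inequality.

| Step | Yang et al. (2024) | This paper |
|---|---|---|
| Sum of confidence widths | Reordering of rounds, epochs, elliptical potential lemma | Lemma 4 |
| Triggered communications | Separate bound, quoted | Lemma 4 again |
| Delay of uploads | Arrival counts, auxiliary coins, a limit computation | One chain of matrix inequalities |
| Growth of each user's data | Quoted eigenvalue and arrival lemmas | One use of Azuma–Hoeffding |

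*Table 1: The steps in which the two proofs differ.*

### 1.1 Our Contributions

**One Potential Argument.** We charge each batch of observations at the moment it is uploaded. The same number measures the batch's squared confidence widths and its progress towards the trigger, so one lemma gives both bounds.

**Clustering from the Trigger.** The trigger keeps an agent's data within a fixed factor of its last download. Since the data grow linearly, that download must be recent. Auxiliary communication plays no part in our regret proof.

**Explicit Bounds.** We specify the deletion threshold, which the original theorem leaves open, and obtain bounds for every horizon. They expose a factor $J$ in the communication cost that is absorbed only for long horizons.

## 2 Related Work

**Cascading Bandits.** Contextual cascading bandits are due to Li et al. (2016) and Zong et al. (2016). We use the regret decomposition of Li and Zhang (2018), which weights each item by the probability that it is examined.

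**Online Clustering of Bandits.** Gentile et al. (2014) introduced the edge-deletion test and its analysis through minimum eigenvalues, and we follow that plan. The second-moment estimate in Lemma 1 is theirs, in the integral form used by Wang et al. (2023) and Yang et al. (2024). Liu et al. (2022) and Blaser et al. (2024) analyze other federated clustering algorithms.

**Federated Contextual Linear Bandits.** Determinant doubling goes back to Abbasi-Yadkori et al. (2011), and Wang et al. (2020) use it to set aside a few bad periods in distributed learning. The closest analysis is that of He et al. (2022). Their reordering argument reappears in Fan et al. (2023), and their epoch count in Min et al. (2023) and Yang et al. (2026).

We take two ideas from He et al. Lemma 3 uses their expression of uploaded noise as total noise minus buffered noise. Lemma 4 is a weighted form of their communication count, and our observation is that this form also bounds the regret. We know of no later proof of the theorem of Yang et al. (2024).

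## 3 Problem Setup

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, $\mathbf I$ for the identity matrix and $\preceq$ for the semidefinite order. "Time $t$" means the end of round $t$. Constants in $O(\cdot)$ are absolute.

**Federated Contextual Cascading Bandits.** There are $n=|\mathcal U|$ users, each with an agent and an unknown vector $\theta_u\in\mathbb R^d$, where $\|\theta_u\|\le1$. The classes of users with equal vectors are the clusters $\mathcal V_1,\dots,\mathcal V_J$.

In round $t$, user $u_t$ arrives with at most $I$ items, whose features satisfy $\|x_{t,i}\|\le 1$. Her agent picks a list $a_t=(a_{1,t},a_{2,t},\dots)$ from a feasible set $\mathcal A_t$ of nonempty lists of at most $K$ distinct items. Let $\mathcal H_t$ be the history up to and including this choice.

Given $\mathcal H_t$, the clicks $w_t(i)$ are independent Bernoulli variables with means $\bar w_t(i)=\langle\theta_{u_t},x_{t,i}\rangle\in[0,1]$. The user stops at the first click or at the end of the list, having examined $O_t$ items. Each examined item gives an *observation* $(x,w)$.

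**Assumption 1 (Gap).** Vectors of different clusters are at distance at least $\gamma>0$. We may take $\gamma\le2$.

**Assumption 2 (Arrivals).** The user $u_t$ is uniform and independent of the past.

**Assumption 3 (Items).** Given the past, the user and the item set, the features are independent draws from a distribution with $\mathbb E[xx^\top]\succeq\lambda_x\mathbf I\succ0$. For each unit vector $\xi$, the variable $(\xi^\top x)^2$ is sub-Gaussian about its mean with variance parameter $\sigma^2$. We put
$$\tilde\lambda_x=\int_0^{\lambda_x}\big(1-e^{-(\lambda_x-y)^2/(2\sigma^2)}\big)^I\,dy\in(0,1].$$

**Learning Objective.** Let $f(a,w)=1-\prod_k(1-w(a_k))$, and let $a_t^*$ maximize $f(\cdot,\bar w_t)$ over $\mathcal A_t$. Given weights $U$, an oracle returns a list $a$ with $f(a,U)\ge\alpha\max_{a'\in\mathcal A_t}f(a',U)$, where $0<\alpha\le1$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_t,\qquad \Delta_t=\alpha f(a_t^*,\bar w_t)-f(a_t,\bar w_t)\le 1.$$

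**Communication Model.** Agents talk only to the server. The cost $\mathrm{Com}(T)$ is the expected number of rounds with a communication.

## 4 The Algorithm

We recall FedC³UCB-H. A set of observations has *Gram matrix* $M=\sum xx^\top$ and *ridge estimate* $(\lambda\mathbf I+M)^{-1}\sum wx$.

**Agent-side action selection.** Agent $u$ holds a pair $(\Sigma_u,\hat\theta_u)$, initially $(\lambda\mathbf I,0)$, and a buffer of observations with Gram matrix $L_u$, initially empty. When $u=u_t$, it plays the oracle's list for the weights
$$U_t(i)=\min\big\{1,\ \langle\hat\theta_u,x_{t,i}\rangle+\beta\|x_{t,i}\|_{\Sigma_u^{-1}}\big\}$$
and adds the new observations to its buffer.

**Asynchronous communication.** The agent then uploads and empties its buffer if the *trigger*
$$\det(\Sigma_u+L_u)>(1+\alpha_c)\det\Sigma_u$$
holds, or if an independent auxiliary coin with success probability $\min\{1,3\log t/t\}$ succeeds.

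**Server-side heterogeneity testing.** Let $N_v$, $A_v$ and $\hat\theta_v^{ser}$ be the number, Gram matrix and ridge estimate of the observations uploaded by $v$. The server keeps a graph on the users, initially complete.

After an upload by $u$, the server finds the component $C$ of $u$. It returns $\Sigma_u=\lambda\mathbf I+\sum_{v\in C}A_v$ and the ridge estimate $\hat\theta_u$ of all observations uploaded by $C$. It then deletes each edge $(u,v)$ with
$$\|\hat\theta_u^{ser}-\hat\theta_v^{ser}\|>\alpha_d\big(h(N_u)+h(N_v)\big),\qquad h(N)=\sqrt{\frac{1+\log(1+N)}{1+N}}.$$

We read the original pseudocode as its analysis does: the initial matrix is regularized, and a download includes the upload just made.

## 5 Theoretical Analysis

Fix $\lambda,\alpha_c>0$, and let $T\ge3$ and $\delta\in[1/T,1]$. We use the confidence radius of Yang et al.:
$$\beta=\sqrt\lambda+\big(\sqrt{1+n\alpha_c}+n\sqrt{2\alpha_c}\big)r,\qquad r^2=d\log\Big(1+\frac{KT}{\alpha_c\lambda d}\Big)+2\log\frac1\delta+4\log(nT).$$
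They do not specify $\alpha_d$. We take the following value, which does not involve $\gamma$ or $J$:
$$\alpha_d=\beta\sqrt{K/\kappa},\qquad \kappa=\frac{\min\{1,\lambda\}}{2t_0},\qquad t_0=8\,(nd/\tilde\lambda_x)^2\log(2nd^2T^2).$$

**Theorem 1** (Yang et al. 2024, Theorem 1). *Under Assumptions 1–3 there is a threshold $T^*$, depending on the other parameters, such that for all $T\ge T^*$,*
$$\mathrm{Reg}(T)=O\Big(d\sqrt{(J+n\alpha_c)(1+n^2\alpha_c)KT}\,\log T+n\big(d\gamma^{-2}\tilde\lambda_x^{-1}+\tilde\lambda_x^{-2}\big)\log T\Big),\tag{1}$$
$$\mathrm{Com}(T)=O\big(d(n+1/\alpha_c)\log T+\log^2T\big).\tag{2}$$

**Discussion and Comparison.** The original statement does not display the condition $T\ge T^*$, but its proof uses it: Lemma 2 there is stated for sufficiently large $T$ and is proved by taking a limit. The condition is necessary, since (2) can fail by a factor of order $n$ without it (Proposition 2). The threshold can be chosen independently of the preference vectors, and hence of $\gamma$ and $J$ (Proposition 1).

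For shorter horizons we prove the explicit bounds (7) and (8) below. Their additive regret term is larger than the one in (1), and we do not claim (1) in that range.

The regret proof never uses the auxiliary coins. Switching them off leaves the regret bound unchanged and removes the $\log^2T$ term from (8). The proof also works for any larger $\alpha_d$ that is polylogarithmic in $T$. For example, $\alpha_d=\log^2T$ serves for large $T$ and needs no knowledge of $\tilde\lambda_x$.

**Proof of Theorem 1.** We first show that the agents' confidence sets soon become valid. We then bound regret and communication together. The four lemmas are proved in Appendix A. Put
$$F=\frac{(1+\alpha_c)(\lambda+K)}{\kappa},\qquad B=4\alpha_dF\sqrt{1+\log(1+KT)},\qquad \tau=2\Big(\frac{FB}{\gamma}\Big)^2,$$
$$\Lambda=d\log_2\Big(1+\frac{KT}{\lambda d}\Big),\qquad m=n(3\Lambda+1).$$
All five quantities are polylogarithmic in $T$. Since $\kappa\le\lambda$, we have $F\ge1$ and $B\ge4$.

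If $V\succ0$, $L\succeq0$ and $z=\operatorname{tr}(V^{-1}L)$, then
$$L\preceq zV,\qquad 1+z\le\frac{\det(V+L)}{\det V}\le e^z.\tag{3}$$
Indeed, $z$ is the sum of the eigenvalues $z_i\ge0$ of $V^{-1/2}LV^{-1/2}$, and the ratio equals $\prod_i(1+z_i)$. No trigger holds at the end of a round, so at every time and for every $u$,
$$\operatorname{tr}(\Sigma_u^{-1}L_u)\le\alpha_c,\qquad L_u\preceq\alpha_c\Sigma_u.\tag{4}$$

*Clustering and confidence.* The *noise* of a set of observations is $\sum(w-\bar w)x$, where $\bar w$ is the mean of the click $w$. Let $M_W(s,t)$ and $g_W(s,t)$ be the Gram matrix and noise of the observations made by users in $W$ during rounds $s+1,\dots,t$. Let $s_u(t)$ be the last round up to $t$ in which $u$ communicated, or $0$ if there is none.

**Lemma 1** (Good event). *There is an event $\mathcal E$ of probability at least $1-2/T$ on which the following hold for all $0\le s\le t\le T$.*

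*(a) If $W$ is a single user or a cluster, and $c>0$ and $V$ satisfy $\alpha_c\lambda\mathbf I+M_W(s,t)\preceq2cV$, then $\|g_W(s,t)\|_{V^{-1}}\le r\sqrt c$.*

*(b) For every user $u$, $\lambda\mathbf I+M_u(0,t)\succeq\kappa(1+t)\mathbf I$.*

**Lemma 2** (Clustering). *On $\mathcal E$, at every time $0\le t\le T$:*

*(i) every $u$ has $1+s_u(t)\ge(1+t)/F$ and $1+N_u\ge(1+t)/F^2$;*

*(ii) all edges inside clusters are present;*

*(iii) every edge $(u,v)$ that is present has $\|\theta_u-\theta_v\|\le B/\sqrt{1+t}$.*

Call round $t$ *covered* if $\|\hat\theta_{u_t}-\theta_{u_t}\|_{\Sigma_{u_t}}\le\beta$ when the list is chosen. This event is determined by $\mathcal H_t$.

**Lemma 3** (Confidence). *On $\mathcal E$, every round $t>\tau$ is covered.*

*Batches.* Split each agent's rounds into *batches* by cutting after each of its communications. Its last batch may be unfinished. During a batch the agent uses one matrix $\Sigma$. If the batch's observations have Gram matrix $L$, its *weight* is
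$$z=\operatorname{tr}(\Sigma^{-1}L)=\sum_{(x,w)\text{ in the batch}}\|x\|_{\Sigma^{-1}}^2.\tag{5}$$

**Lemma 4** (Batch potential). *Suppose that no edge inside a cluster is deleted. Then, apart from at most $m$ exceptional batches, the batches have total weight at most $2J\Lambda$.*

*Regret.* Let $c_t(i)=\min\{1,2\beta\|x_{t,i}\|_{\Sigma_{u_t}^{-1}}\}$, using the matrix held when the list is chosen, and let $Y_t=\sum_{k\le O_t}c_t(a_{k,t})\le K$. In a covered round, Cauchy–Schwarz gives $0\le U_t(i)-\bar w_t(i)\le c_t(i)$. By monotonicity of $f$, the oracle guarantee and telescoping,
$$\Delta_t\le f(a_t,U_t)-f(a_t,\bar w_t)\le\sum_kc_t(a_{k,t})\prod_{l<k}\big(1-\bar w_t(a_{l,t})\big)=\mathbb E[Y_t\mid\mathcal H_t].$$
The last step holds because the product is the probability that position $k$ is examined. Hence
$$\mathrm{Reg}(T)\le\mathbb E\Big[\sum_{t\text{ not covered}}\Delta_t+\sum_{t\le T}Y_t\Big].\tag{6}$$

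The complement of $\mathcal E$ contributes at most $(1+K)T\cdot 2/T\le4K$. On $\mathcal E$, the first sum is at most $\tau$ by Lemma 3, and Lemma 4 applies by Lemma 2(ii).

In the second sum, discard the last round of each exceptional batch, at a cost of at most $Km$. What remains of such a batch was a buffer at an earlier time, so it has weight at most $\alpha_c$ by (4). At most $KT$ observations are left, with total weight at most $2J\Lambda+\alpha_cm$. By (5) and Cauchy–Schwarz,
$$\mathrm{Reg}(T)\le2\beta\sqrt{KT(2J\Lambda+\alpha_cm)}+K(m+4)+\tau.\tag{7}$$

*Communication.* By (3), a batch ended by the trigger has weight greater than $\log(1+\alpha_c)\ge\alpha_c/(1+\alpha_c)$. On $\mathcal E$, Lemma 4 allows at most $m+2J\Lambda(1+1/\alpha_c)$ such batches. The coins add at most $\sum_{t\le T}3\log t/t\le3\log^2T$ communications in expectation, and the complement of $\mathcal E$ adds at most $2$. Thus
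$$\mathrm{Com}(T)\le m+2J\Lambda(1+1/\alpha_c)+3\log^2T+2.\tag{8}$$

*Conclusion.* For large $T$,
$$\Lambda=O(d\log T),\qquad \beta=O\big(\sqrt{(1+n^2\alpha_c)d\log T}\big),\qquad K(m+4)+\tau\le\sqrt T.$$
Then (7) gives (1), and (8) gives $\mathrm{Com}(T)=O(d(n+J/\alpha_c)\log T+\log^2T)$. This implies (2) once $\log T\ge dJ/\alpha_c$. ∎

## 6 Future Directions

We have not optimized $\tau$, and the best additive regret term for short horizons remains to be found. It would also be useful to quantify how much auxiliary communication shortens the clustering phase, an effect seen in the experiments of Yang et al. (2024).

## Appendix A: Proofs for the Technical Lemmas

We use two standard inequalities for a filtration $(\mathcal F_i)$.

*Self-normalized inequality* (Abbasi-Yadkori et al. 2011, Theorem 1). Let $X_i\in\mathbb R^d$ be predictable, and let $\eta_i$ be adapted, conditionally centered and conditionally $R$-sub-Gaussian. Fix $V_0\succ0$ and put $V_k=V_0+\sum_{i\le k}X_iX_i^\top$. With probability at least $1-\varepsilon$, for all $k$,
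$$\Big\|\sum_{i\le k}\eta_iX_i\Big\|^2_{V_k^{-1}}\le R^2\Big(\log\frac{\det V_k}{\det V_0}+2\log\frac1\varepsilon\Big).$$

*Azuma–Hoeffding inequality.* For adapted $Z_i\in[-1,1]$ and $y>0$,
$$\Pr\Big(\Big|\sum_{i\le t}\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big)\Big|\ge y\Big)\le2e^{-y^2/(2t)}.$$

**Proof of Lemma 1.** (a) Fix $W$ and $s<T$, and reveal the clicks one position at a time. Whether a position is examined is known before its click is revealed. The self-normalized inequality therefore applies with $R=1/2$, if we give covariate zero to every position that is not an observation of $W$ after round $s$.

Take $V_0=\alpha_c\lambda\mathbf I$ and $\varepsilon=1/(2nT^2)$, and bound the determinant by the AM–GM inequality. With probability at least $1-\varepsilon$, for all $s\le t\le T$,
$$\|g_W(s,t)\|^2_{(\alpha_c\lambda\mathbf I+M_W(s,t))^{-1}}\le\frac14\Big(d\log\Big(1+\frac{KT}{\alpha_c\lambda d}\Big)+2\log(2nT^2)\Big)\le\frac{r^2}2.$$
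This implies (a) for the pair $(W,s)$. There are at most $2nT$ pairs, so (a) fails with probability at most $1/T$.

(b) Let $\xi$ be a unit vector. For $0<y<\lambda_x$, Assumption 3 gives $\Pr((\xi^\top x)^2\le y)\le e^{-(\lambda_x-y)^2/(2\sigma^2)}$. Integrating the tail shows that $\min_i(\xi^\top x_{t,i})^2$ has mean at least $\tilde\lambda_x$, given the past and $u_t$.

Let $Z_t=\mathbb 1\{u_t=u\}\,xx^\top$, where $x$ is the feature of the first item in $a_t$. Its mean given the earlier rounds is then at least $(\tilde\lambda_x/n)\mathbf I$. Apply Azuma–Hoeffding to each entry of $Z_1+\dots+Z_t$ with $y=\tilde\lambda_xt/(2nd)$. For $t\ge t_0$ the failure probability is at most $1/(nd^2T^2)$, so a union bound over entries, users and times costs $1/T$.

The first item is always examined, and the operator norm is at most $d$ times the largest absolute entry. Hence for $t_0\le t\le T$,
$$M_u(0,t)\succeq Z_1+\dots+Z_t\succeq\frac{\tilde\lambda_xt}{2n}\mathbf I\succeq\kappa(1+t)\mathbf I.$$
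For $t<t_0$, we have $\lambda\ge2\kappa t_0\ge\kappa(1+t)$. ∎

The next two proofs use the usual ridge identity. Suppose a set of observations comes from users with a common vector $\theta$, and has Gram matrix $M$, noise $g$ and ridge estimate $\hat\theta$. With $V=\lambda\mathbf I+M$ we have $V(\hat\theta-\theta)=g-\lambda\theta$, so
$$\|\hat\theta-\theta\|_V\le\sqrt\lambda+\|g\|_{V^{-1}}.\tag{9}$$

**Proof of Lemma 2.** (i) Put $s=s_u(t)$, so that $A_u=M_u(0,s)$. The matrix $\Sigma_u$ was built from at most $Ks$ observations, including those in $A_u$. By Lemma 1(b) and (4),
$$\kappa(1+t)\mathbf I\preceq\lambda\mathbf I+A_u+L_u\preceq(1+\alpha_c)\Sigma_u\preceq(1+\alpha_c)(\lambda+Ks)\mathbf I\preceq\kappa F(1+s)\mathbf I.$$
This is the first claim. The second follows because $\kappa(1+s)\mathbf I\preceq\lambda\mathbf I+A_u\preceq\kappa F(1+N_u)\mathbf I$.

(ii) Lemma 1(a) with $V=\lambda\mathbf I+A_u$ and $c=1+n\alpha_c$ gives
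$$\sqrt\lambda+\|g_u(0,s)\|_{(\lambda\mathbf I+A_u)^{-1}}\le\beta.\tag{10}$$
By (9), Lemma 1(b) and $1+N_u\le K(1+s)$,
$$\|\hat\theta_u^{ser}-\theta_u\|\le\frac{\beta}{\sqrt{\kappa(1+s)}}\le\frac{\alpha_d}{\sqrt{1+N_u}}\le\alpha_dh(N_u).\tag{11}$$
By the triangle inequality, two users with the same vector never meet the deletion condition.

(iii) An edge is tested whenever either endpoint's server data change, and all estimates start at zero. So a surviving edge does not meet the deletion condition with the current data. By (11) and (i),
$$\|\theta_u-\theta_v\|\le2\alpha_d\big(h(N_u)+h(N_v)\big)\le B/\sqrt{1+t}.\qquad∎$$

**Proof of Lemma 3.** Put $t_1=(B/\gamma)^2\ge1$. By Lemma 2(ii) and (iii), the components are exactly the clusters at the start of every round after $t_1$.

Let $t>\tau$, $u=u_t\in\mathcal V_j$ and $s=s_u(t-1)$. Consider the system at time $s$, and put $S=\lambda\mathbf I+\sum_{v\in\mathcal V_j}A_v$. Two uses of Lemma 2(i) give
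$$1+s_v(s)\ge t/F^2>2t_1\ge1+t_1\qquad\text{for every }v.$$
So each $v\in\mathcal V_j$ made its last download from the component $\mathcal V_j$. Hence $\Sigma_v\preceq S$, with equality for $v=u$. By (4), $L_v\preceq\alpha_cS$, and therefore
$$\alpha_c\lambda\mathbf I+L_v\preceq2\alpha_cS,\qquad \alpha_c\lambda\mathbf I+M_{\mathcal V_j}(0,s)\preceq(\alpha_c+1+n\alpha_c)S\preceq2(1+n\alpha_c)S.$$

The observations behind $\hat\theta_u$ are all those of $\mathcal V_j$ except the buffered ones. Their noise is
$$g=g_{\mathcal V_j}(0,s)-\sum_{v\in\mathcal V_j}g_v(s_v(s),s).$$
Applying Lemma 1(a) to each term gives $\|g\|_{S^{-1}}\le(\sqrt{1+n\alpha_c}+n\sqrt{\alpha_c})r$. Now (9) yields $\|\hat\theta_u-\theta_u\|_{\Sigma_u}\le\beta$. Agent $u$ still holds this pair in round $t$. ∎

**Proof of Lemma 4.** The matrix $S_j=\lambda\mathbf I+\sum_{v\in\mathcal V_j}A_v$ only grows. By AM–GM, the potential $\log_2\det S_j$ rises by at most $\Lambda$ over the whole run.

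Take a finished batch of an agent $u\in\mathcal V_j$, with $\Sigma$, $L$ and $z$ as in (5). Let $S$ be the value of $S_j$ just after the previous communication of $u$, or $\lambda\mathbf I$ if there was none. Let $S'$ be its value just before this batch is uploaded. The component of $u$ always contains $\mathcal V_j$, so $\Sigma\succeq S$.

Call the batch *stale* if $\det S'>2\det S$, and *fresh* otherwise. The batches of one agent span disjoint periods, so each agent has at most $\Lambda$ stale batches.

For a fresh batch, (3) applied to $S$ and $S'-S$ gives $S'\preceq2S\preceq2\Sigma$. By (3) again, its upload raises the potential by
$$\log_2\frac{\det(S'+L)}{\det S'}\ge\log_2\big(1+\operatorname{tr}(S'^{-1}L)\big)\ge\log_2(1+z/2)\ge\tfrac12\min\{1,z\}.$$
Summing over the fresh batches of all clusters gives $\sum\min\{1,z\}\le2J\Lambda$.

Declare exceptional the unfinished batches, the stale batches and the fresh batches with $z>1$. There are at most $n+n\Lambda+2J\Lambda\le m$ of them, and the others have total weight at most $2J\Lambda$. ∎

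## Appendix B: Details on the Horizon Threshold

Neither result in this appendix is needed for Theorem 1.

**Proposition 1.** *In (7), $\tau$ may be replaced by $Q/\gamma$, where $Q=34nK^2B^2F^{3/2}/\kappa$. Consequently, $T^*$ can be chosen independently of the preference vectors.*

**Proof.** Work on $\mathcal E$, and let $u=u_t$ and $s=s_u(t-1)$. Then $\Sigma_u\succeq\kappa(1+s)\mathbf I\succeq(\kappa t/F)\mathbf I$. Let $C$ be the component used in round $s$, or the empty set if $s=0$. Applying Lemma 2(iii) along paths gives $\|\theta_v-\theta_u\|\le nB/\sqrt s$ for $v\in C$.

Let $A_v$ and $g_v$ be the Gram matrix and noise of the uploads of $v$ at time $s$. Then
$$\Sigma_u(\hat\theta_u-\theta_u)=\Big(\sum_{v\in C}g_v-\lambda\theta_u\Big)+\sum_{v\in C}A_v(\theta_v-\theta_u).$$
By (10), the first term has $\Sigma_u^{-1}$-norm at most $n\beta$. The second has Euclidean norm at most $nKB\sqrt s$, and hence $\Sigma_u^{-1}$-norm at most $nKB/\sqrt\kappa$. Since $\beta\le B$ and $\kappa\le1$, every item satisfies
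$$|U_t(i)-\bar w_t(i)|\le\varepsilon_t:=\frac{3nKB\sqrt F}{\kappa\sqrt t}.$$

If $K\varepsilon_t\le1$, then $|f(a,U_t)-f(a,\bar w_t)|\le(1+\varepsilon_t)^K-1\le2K\varepsilon_t$ for every list $a$. The oracle guarantee then gives $\Delta_t\le4K\varepsilon_t$. The same bound is trivial if $K\varepsilon_t>1$. So the first sum in (6) is at most $\sum_{t\le\tau}4K\varepsilon_t\le8K\varepsilon_1\sqrt\tau\le Q/\gamma$.

Finally, $Q/\gamma\le Q^2+\gamma^{-2}$. The second term of (1) absorbs $\gamma^{-2}$, while $Q$ is polylogarithmic in $T$ and does not depend on the preference vectors. For (2), the condition $\log T\ge dJ/\alpha_c$ follows from $\log T\ge dn/\alpha_c$. ∎

**Proposition 2.** *With the parameters of Section 5 and $\alpha_c=n^{-2}$, there are instances with $n\to\infty$ on which $\mathrm{Com}(T)=\Omega(n^3\log T)$, while the expression in (2) is $O(n^2\log T)$.*

**Proof.** Take $d=K=I=\lambda=\lambda_x=\sigma=1$, with every feature equal to $1$. Let $\theta_u=u/n$ for $u=1,\dots,n$, so that $J=n$ and $\gamma=1/n$. Let $T=n^{52}$. The expression in (2) is then $O(n^2\log T)$. Also $F^2\le\tau=O(n^{12}\log^7T)$, so $\tau\le T^{1/4}$ for large $n$.

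On $\mathcal E$, Lemma 2 shows that from time $T^{1/4}$ onward each agent holds a download from its own singleton, so $\Sigma_u=1+N_u$. By (4), a batch has at most $n^{-2}\Sigma_u+1$ observations. Each further communication therefore multiplies $\Sigma_u+n^2$ by at most $1+n^{-2}$.

This quantity is at most $3T^{1/4}$ at time $T^{1/4}$. By Lemma 2(i), it is at least $T/F^2\ge T^{3/4}$ at time $T$. Hence, on $\mathcal E$, each of the $n$ agents communicates at least $n^2\log(\sqrt T/3)$ times. ∎
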